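\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\xh}{\hat x}
\newcommand{\sh}{{\hat\sigma}}
\newcommand{\sj}{{\sigma\setminus j}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erfcx}{erfcx}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{The cost of analytic approximation beyond all orders\\
for the generic Bayesian lasso and elastic net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stationary phase approximation replaces the partition function of the
Bayesian lasso or elastic net by a short formula in the inverse temperature
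$\tau$. Here we determine how far such formulas can be improved as
$\tau\to\infty$, for fixed data in general position. Constants, algebraic
operations and the functions $e^{c\tau}$ are free, and every other special
function or indefinite integral costs the order of its differential equation.
Errors are measured together with their derivatives, which is no restriction
for formulas built from real exponentials, logarithms, error functions and
integrals. With $p$ predictors, of which the posterior mode selects $s$, a
relative error smaller than every power of $1/\tau$ costs exactly $3^{p-s}-1$.
If the error must be smaller by a further factor $e^{-\Delta\tau}$, the cost is
exactly the number of orthants, of any dimension, whose boundary comes within
energy $\Delta$ of the minimum. The posterior mean of a single generic
prediction has the same cost to within one unit. A fixed order $k$ needs no
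special functions, but under the exponential time hypothesis its coefficient
cannot be computed in worst-case time $f(k)p^{o(k/\log k)}$.
\end{abstract}

\section{Introduction}

The lasso \cite{tib} and the elastic net \cite{zou} are the posterior modes of
linear models whose log-prior contains an $\ell_1$-norm. The modes are easy to
compute. Posterior means and marginal likelihoods depend on a $p$-dimensional
partition function, and are usually estimated by sampling
\cite{park,hans09,hans11}. Michoel \cite{michoel} proposed an analytic
alternative. He moved the partition function to Fourier space and expanded it
around a temperature-dependent saddle point. The resulting stationary phase
formula consists of algebraic functions and one exponential. For independent
predictors he also gave an exact formula with $2p$ scaled error functions.

These two formulas suggest a way forward. One could dress the saddle point with
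a moderate number of error functions or other special functions, and hope to
resum the expansion for correlated predictors as well. One might expect this to
be easiest when the mode is sparse. We show that for generic data it takes
exponentially many special functions, and that the exponent is the number of
predictors which the mode does \emph{not} select. More precisely, we find the
least cost of approximating the partition function at every exponential rate.

The closest earlier results concern exact evaluation. The partition function is
a sum of $2^p$ Gaussian orthant integrals \cite{hans09,hans11}, and its radial
integral can be done in closed form \cite{dermoune}. Building on Plackett's
recursion \cite{plackett}, Koyama and Takemura \cite{kt} showed that an orthant
integral satisfies a linear differential system of rank $2^p$. Koyama
\cite{koyama} extended this to polyhedra in general position, where the rank is
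the number of non-empty faces. These ranks do not limit nonlinear formulas, and
they do not limit approximations, which need not satisfy the system. On the
approximation side there are high-dimensional error bounds for Laplace and
saddle point expansions of smooth integrands \cite{tangreid,kats}, and lower
bounds on the error of the Laplace formula itself \cite{bilodeau}. The bounds
below apply to all formulas of a given cost. Sign patterns also govern the
worst-case length $(3^p+1)/2$ of the lasso path \cite{mairal}, but that length
is attained by specially constructed data, whereas our main result holds
generically.

Measuring a formula by the order of its differential equations goes back to
Shannon's analysis of the differential analyser \cite{shannon}. Our algebraic
tools are in the tradition of independence theorems for iterated integrals
\cite{kolchin,ddms}, reduced forms of linear differential systems \cite{acw},
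and the comparison of a valued field with its residue field \cite{abhyankar}.
We prove the versions that we need. The main step is to identify which orthant
integrals an approximation of a given accuracy is forced to reproduce.

\section{Analytic results}

We use the notation of \cite{michoel}. For a symmetric positive definite matrix
$C\in\R^{p\times p}$, a vector $w\in\R^p$ and $\mu>0$, let
\begin{equation}
  H(x)=x^TCx-2w^Tx+2\mu\|x\|_1,\qquad Z(\tau)=\int_{\R^p}e^{-\tau H(x)}\,dx,
\end{equation}
and let $\E$ denote expectation under the density $e^{-\tau H}/Z$. In
regression with response $y\in\R^n$ and predictors $A\in\R^{n\times p}$,
\begin{equation}\label{eq:data}
  C=\frac{A^TA}{2n}+\lambda\,\Id,\qquad w=\frac{A^Ty}{2n},
\end{equation}
and $\tau$ is $n$ divided by the noise variance. The lasso has $\lambda=0$. The
minimizer $\xh$ of $H$ has energy $H_{\min}\le0$, sign vector $\sh$, and $s$
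non-zero entries. We keep $(C,w,\mu)$ fixed and regard everything as a function
of $\tau$.

We first define a formula. Functions are real-analytic on some half-line
$\tau>\tau_0$, and are identified if they agree for large $\tau$. Let $\K$ be
the field generated by the real constants, $\sqrt\tau$, and all $e^{c\tau}$
with $c\in\R$. A \emph{formula} for $F$ is a finite sequence of functions
$f_1,\dots,f_L=F$ satisfying equations
\begin{equation}\label{eq:step}
  P_i\bigl(f_i,f_i',\dots,f_i^{(r_i)}\bigr)=0.
\end{equation}
Here $P_i$ is a non-zero polynomial over the field $\K_{i-1}$ generated by $\K$,
the earlier functions and their derivatives. The \emph{cost} of the formula is
$\sum_ir_i$. The formula is \emph{explicit} if each step either has $r_i=0$ or
has the form $f_i'=R_i(f_i)$, with $R_i$ a polynomial over $\K_{i-1}$.

Thus arithmetic, differentiation and solving polynomial equations are free, and
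the constants may depend on the data in any way. Applying $\exp$, $\log$,
$\arctan$, the scaled error function $\erfcx$, or an indefinite integral to an
earlier expression is an explicit step of cost one. A Bessel or parabolic
cylinder function is a step of cost two. The saddle point of \cite{michoel} is
an algebraic function of $\tau$. Hence the estimator $\xh_\tau$ proposed there
has cost zero, while the stationary phase formula for $Z$, with any finite
number of its correction terms, has cost at most one.

Next we define accuracy. A function $g$ is \emph{negligible} if
$g^{(i)}(\tau)=O(\tau^{-k})$ as $\tau\to\infty$ for all $i,k\ge0$. For
$\Delta\ge0$, we call $F$ a \emph{$\Delta$-approximation} of $Z$ if
$e^{\Delta\tau}(F/Z-1)$ is negligible. For a new sample $a\in\R^p$, we call $M$
a $\Delta$-approximation of the prediction $a^T\E(x)$ if
$e^{\Delta\tau}(M-a^T\E(x))$ is negligible. The case $\Delta=0$ asks only for
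agreement to all orders in $1/\tau$.

The answer is expressed through sign patterns $\sigma\in\{-1,0,1\}^p$. Write
$S(\sigma)$ for the support of $\sigma$, $|\sigma|$ for its size, and $\sj$ for
the pattern with entry $j\in S(\sigma)$ set to zero. Write $\rho<\sigma$ if
$\rho$ arises from $\sigma$ by setting at least one non-zero entry to zero.
With $S=S(\sigma)$, define
\begin{equation}\label{eq:xs}
  x^\sigma_S=C_S^{-1}(w_S-\mu\sigma_S),\qquad x^\sigma_{S^c}=0,\qquad
  q_\sigma=(x^\sigma)^TCx^\sigma=(w-\mu\sigma)^Tx^\sigma,
\end{equation}
where $C_S$ is the principal submatrix on $S$. The vectors
$u^\sigma=w-Cx^\sigma$ are the solutions of the zero-temperature saddle point
equations $(\mu^2-u_j^2)[C^{-1}(w-u)]_j=0$ of \cite{michoel}, without the
constraint $|u_j|\le\mu$. We say that $(C,w,\mu)$ is in \emph{general position}
if
\begin{itemize}
\item[(G1)] the numbers $q_\sigma$ are pairwise distinct, and
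\item[(G2)] the numbers $q_\sigma-q_\sj$, indexed by the pairs $(\sigma,j)$
  with $j\in S(\sigma)$, are pairwise distinct.
\end{itemize}
Finally, let
\begin{equation}\label{eq:N}
  T_\Delta=\bigl\{\sigma:\ \sigma>\sgn(x)\text{ for some $x$ with }
  H(x)\le H_{\min}+\Delta\bigr\},\qquad N(\Delta)=|T_\Delta|.
\end{equation}
This counts the orthants $O_\sigma=\{x:\sgn(x)=\sigma\}$ whose relative
boundary meets the sublevel set of $H$. In particular $N(0)=3^{p-s}-1$.

\begin{thm}\label{thm:main}
Let $(C,w,\mu)$ be in general position and let $\Delta\ge0$.
\begin{itemize}
\item[(a)] The least cost of a formula for a $\Delta$-approximation of $Z$ is
  exactly $N(\Delta)$.
\item[(b)] Suppose that $a^Tx^\sigma\ne a^T\xh$ for all $\sigma\ne\sh$, which
  excludes finitely many hyperplanes of vectors $a$. Then the least cost of a
  formula for a $\Delta$-approximation of $a^T\E(x)$ is $N(\Delta)-1$ or
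  $N(\Delta)$. For $\Delta=0$ it is exactly $3^{p-s}-1$.
\end{itemize}
In both cases an explicit formula with $N(\Delta)$ indefinite integrals gives a
$\Delta$-approximation.
\end{thm}

The proof is in Appendix~\ref{app:main}. Each orthant integral is a Gaussian
term plus a remainder, whose size is set by the lowest energy on the boundary
of the orthant. Every orthant integral can be recovered from $Z$ by a
differential operator with rational coefficients, and such operators do not
change the exponential rate of an error. A $\Delta$-approximation therefore
yields, at no cost, functions with the same asymptotic series as the remainders
indexed by $T_\Delta$. We show that these series are algebraically independent,
so each needs one unit of cost. For the prediction the recovery is nonlinear,
and we prove its stability using formal expansions at all $3^p$ saddle points
$u^\sigma$.

For explicit formulas, the theorem bounds the error itself.

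\begin{cor}\label{cor:explicit}
Let $(C,w,\mu)$ be in general position. If $F$ has an explicit formula of cost
less than $N(\Delta)$, then for some $k$ and all large $\tau$,
\[
  |F(\tau)/Z(\tau)-1|\ge\tau^{-k}e^{-\Delta\tau}.
\]
If $a$ is as in Theorem~\ref{thm:main}(b) and $M$ has an explicit formula of
cost less than $3^{p-s}-1$, then $|M-a^T\E(x)|\ge\tau^{-k}$ for some $k$ and
all large $\tau$.
\end{cor}

The reason is that explicit formulas cannot oscillate
(Appendix~\ref{app:hardy}). For general formulas some condition on the
derivatives of the error is necessary. Bournez and Pouly \cite{bp} constructed
a single polynomial differential system whose solutions approximate any
continuous function within any positive continuous tolerance.

General position is the typical case, even when $p\gg n$. Call $(y,A)$
\emph{standardized} if $y$ and each column of $A$ have sum zero and squared
norm $n$. Such data form a product of spheres, which we give the uniform
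measure.

\begin{prop}\label{prop:generic}
Fix $p$ and $\mu>0$, and define $C,w$ by eq.~\eqref{eq:data}. If $n\ge3$, almost
every standardized data set is in general position for all but finitely many
$\lambda>0$. If $n\ge p+2$, almost every standardized data set is also in
general position for $\lambda=0$.
\end{prop}

The proof is in Appendix~\ref{app:generic}.

It remains to consider a fixed order of accuracy. A truncated asymptotic series
achieves any relative error $O(\tau^{-k})$ at cost zero, because constants are
free. The difficulty then lies in computing the constants. This is already
visible when $|w_j|<\mu$ for all $j$, where
\begin{equation}\label{eq:series}
  Z(\tau)\sim\prod_{j=1}^p\frac{\mu}{\tau(\mu^2-w_j^2)}\,
  \sum_{k\ge0}z_k\tau^{-k}.
\end{equation}

\begin{thm}\label{thm:eth}
The coefficient $z_k$ can be computed with $O_k(p^{2k})$ arithmetic operations.
If the exponential time hypothesis holds, there is no function $f$ for which
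$z_k$ can be computed in time $f(k)p^{o(k/\log k)}$ on all inputs. This remains
true when $\mu=1$, all $w_j=\frac12$, and $C$ has integer entries between $0$
and $p$.
\end{thm}

Unlike Theorem~\ref{thm:main}, this is a conditional, worst-case statement. It
follows by a short reduction from a theorem of Marx \cite{marx}
(Appendix~\ref{app:eth}).

\section{Examples}

The whole trade-off can be worked out by hand for two predictors. Take
\[
  C=\frac16\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad w=(6,5)^T,\qquad \mu=1.
\]
Up to scaling, this is a lasso whose predictors have correlation $0.5$ with
each other, and correlations $0.6$ and $0.5$ with the response. The values of
$q_\sigma$ are
\begin{center}
\begin{tabular}{lrrr}
\toprule
 & $\sigma_2=0$ & $\sigma_2=+1$ & $\sigma_2=-1$\\
\midrule
$\sigma_1=0$  & 0   & 48  & 108\\
$\sigma_1=+1$ & 75  & 84  & 124\\
$\sigma_1=-1$ & 147 & 148 & 172\\
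\bottomrule
\end{tabular}
\end{center}
The twelve differences in (G2) are $1,9,16,25,36,48,49,64,75,100,108,147$, so
the data are in general position. The mode is $\xh=(12,6)^T$, with
$H_{\min}=-84$. The sublevel set reaches the positive $x_1$-axis at $\Delta=9$,
the positive $x_2$-axis at $\Delta=36$, and the origin at $\Delta=84$. Hence
$N(\Delta)$ equals $0$, $2$, $3$ and $8$ on $[0,9)$, $[9,36)$, $[36,84)$ and
$[84,\infty)$. On the second interval, eq.~\eqref{eq:construction} below gives
the optimal formula
\[
  F(\tau)=\frac{\sqrt3\,\pi}{\tau}\Bigl[2e^{84\tau}
  +e^{75\tau}\bigl(\erfcx(7\sqrt\tau)-\erfcx(3\sqrt\tau)\bigr)\Bigr],
\]
after a term of relative size $O(e^{-36\tau})$ is dropped. The first term alone
is optimal on the first interval. No formula of cost one improves on its
exponential rate.

In general the cost is constant on an initial interval of $\Delta$. Suppose
that the sublevel set does not reach $x_j=0$ for any selected predictor $j$.
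By convexity all its points have $\sgn(x)\ge\sh$, so $N(\Delta)=N(0)$. Thus the
price of agreement to all orders already buys an exponentially small error. At
the other end, $N(\Delta)=3^p-1$ once $\Delta\ge-H_{\min}$, and our construction
is then exact.

The marginal distributions in \cite{michoel} were computed at $(p,s)=(10,5)$
for the diabetes data and $(p,s)=(3571,10)$ for the leukemia data. For data in
general position with these values, agreement to all orders costs $242$ and
$3^{3561}-1$ respectively. We have not checked (G1) and (G2) for those two data
sets. Some such condition is needed, since a diagonal $C$, which violates (G2)
when $p\ge2$, admits the exact formula with $2p$ error functions.

\section{Conclusions}

For generic data, the stationary phase approximation cannot be made accurate to
all orders with fewer than $3^{p-s}-1$ integrations. The number is exact, and
it applies to a single generic prediction as well as to the partition function.
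Higher accuracy is governed by the signed models that nearly attain the minimum
energy. A selected predictor contributes a Gaussian integral and costs nothing
at first. An unselected predictor sits on the kink of the prior and roughly
triples the cost.

These results concern rates as $\tau\to\infty$ with the data held fixed. They
do not limit accuracy at a fixed tolerance or the performance of Monte Carlo
methods, and they are compatible with the good numerical agreement reported in
\cite{michoel}. The infinite series given there is not a finite formula, and
neither is a definite integral with $\tau$ as a parameter. Two gaps remain: the
single unit in Theorem~\ref{thm:main}(b) for $\Delta>0$, and the logarithm in
Theorem~\ref{thm:eth}.

\clearpage
\appendix
\begin{center}{\Large\textbf{Appendices}}\end{center}

\section{Basic results on formulas and series}

In this appendix and the next we use the variable $t=\sqrt\tau$, and primes
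denote $d/dt$. This changes neither the fields $\K_i$ nor the class of
negligible functions. Fields of functions are taken inside the field of
fractions of the real-analytic germs at $+\infty$.

\subsection{Cost and transcendence degree}

\begin{lem}\label{lem:cost}
If $F$ has a formula of cost $r$, then $\K\langle F\rangle=\K(F,F',F'',\dots)$
has transcendence degree at most $r$ over $\K$.
\end{lem}
\begin{proof}
Each $\K_i$ is closed under differentiation. By eq.~\eqref{eq:step}, there is
$l\le r_i$ such that $f_i^{(l)}$ is algebraic over
$\K_{i-1}(f_i,\dots,f_i^{(l-1)})$. Differentiating its minimal equation shows
that $f_i^{(l+1)}$ lies in $\K_{i-1}(f_i,\dots,f_i^{(l)})$. This field is
therefore $\K_i$, and its transcendence degree over $\K_{i-1}$ is at most
$r_i$. Sum over $i$ and use $\K\langle F\rangle\subseteq\K_L$.
\end{proof}

\subsection{Asymptotic series}

Let $\F=\R((1/t))$ be the field of formal Laurent series in $1/t$. Let $\A$ be
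the ring of smooth germs $f$ for which there is a series $[f]\in\F$ such that
$f^{(i)}$ has the asymptotic expansion $[f]^{(i)}$ for every $i\ge0$. The map
$f\mapsto[f]$ is a ring homomorphism that commutes with differentiation. Its
kernel is the ideal $\N$ of negligible functions. If $[f]\ne0$, then $f$ is a
unit of $\A$. For every real $\theta$, the set $e^{\theta t^2}\N$ is closed
under differentiation and under multiplication by elements of $\A$, which
include the rational functions.

For $c\ne0$ and $\gamma\in\F$, the equation $\phi'=2ct\phi+\gamma$ has a unique
solution $\phi\in\F$, found by comparing coefficients. Its leading term is that
of $-\gamma/(2ct)$.

\begin{lem}\label{lem:ode}
Let $c>0$, $g\in\A$, $f'=2ctf+g$ and $f=o(e^{ct^2})$. Then $f\in\A$. If
$g\in\N$, then $f\in\N$.
\end{lem}
\begin{proof}
The growth condition gives $f(t)=-e^{ct^2}\int_t^\infty e^{-cv^2}g(v)\,dv$.
Hence $g=O(t^{-k})$ implies $f=O(t^{-k})$ for $k\ge0$. Let $\phi$ be the formal
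solution with $\gamma=[g]$. Apply this estimate to $f$ minus a long truncation
of $\phi$. It shows that $f$ has the expansion $\phi$. Differentiating the
equation repeatedly gives the expansions of the derivatives. If $[g]=0$, then
$\phi=0$.
\end{proof}

\begin{lem}\label{lem:residue}
Let $f_1,\dots,f_r\in\A$ be real-analytic. If their series are algebraically
independent over $\R(t)$, then $f_1,\dots,f_r$ are algebraically independent
over $\K$.
\end{lem}
\begin{proof}
After clearing denominators, a relation over $\K$ is a non-empty finite sum
$\sum_ce^{ct^2}P_c(t,f_1,\dots,f_r)=0$ with non-zero real polynomials $P_c$.
Let $c$ be the largest exponent and divide by $e^{ct^2}$. Then
$P_c(t,f_1,\dots,f_r)\in\N$, so $P_c(t,[f_1],\dots,[f_r])=0$, a contradiction.
\end{proof}

\subsection{Invariant subspaces}

\begin{lem}\label{lem:rigid}
Let $V=\bigoplus_cV_c$ be a finite-dimensional real vector space graded by real
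weights. Let $Q$ act on $V_c$ as multiplication by $c$, and let $B$ be linear
with $BV_c\subseteq\bigoplus_{b<c}V_b$. On $V(t)=V\otimes\R(t)$ put
\[
  D=\frac{d}{dt}+2tQ+B.
\]
Then every $D$-invariant $\R(t)$-subspace $W$ equals $W_0(t)$ for a real
subspace $W_0\subseteq V$ that is invariant under $Q$ and $B$. In particular,
$W_0$ contains the homogeneous components of its elements.
\end{lem}
\begin{proof}
First let $W$ be a line, spanned by a polynomial vector $v=\sum_cv_c$ whose
entries have no common factor. Then $Dv=\ell v$, and $\ell$ is a polynomial by
B\'ezout's identity. For the largest $c$ with $v_c\ne0$ we have
$v_c'=(\ell-2ct)v_c$. Comparing degrees shows that $\ell=2ct$ and that $v_c$ is
constant. If $b$ were the next largest weight with $v_b\ne0$, then
\[
  2(c-b)t\,v_b=v_b'+(Bv_c)_b,
\]
and the left side would have larger degree than the right. So $v$ is constant.

Now let $\dim W=r\ge1$. Extend $Q$ and $B$ to $\bigwedge^rV$ by the Leibniz
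rule. They satisfy the same hypotheses, and the line $\bigwedge^rW$ is
$D$-invariant. It is therefore spanned by a constant vector $\omega$. The
equations $v\wedge\omega=0$ that define $W$ have real coefficients, so
$W=W_0(t)$. For $v\in W_0$, the inclusion $2tQv+Bv\in W_0(t)$ gives
$Qv,Bv\in W_0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Differential equations for the orthant integrals}

On the closure of $O_\sigma$ we have
\begin{equation}\label{eq:square}
  H(x)=x^TCx-2(w-\mu\sigma)^Tx=(x-x^\sigma)^TC(x-x^\sigma)-q_\sigma.
\end{equation}
Thus $-q_\sigma$ is the minimum of this quadratic on the linear span of
$O_\sigma$. Restricting the quadratic to $x_j=0$ gives the one for $\sj$. By
(G1), for all $j\in S(\sigma)$,
\begin{equation}\label{eq:beta}
  q_\sj<q_\sigma\qquad\text{and}\qquad
  \beta_{\sigma j}:=\sigma_jx^\sigma_j\ne0.
\end{equation}
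Indeed, $x_j^\sigma=0$ would give $x^\sigma=x^\sj$. Put $I_0=1$ and, using
$|\sigma|$-dimensional Lebesgue measure,
\[
  I_\sigma(t)=t^{|\sigma|}\int_{O_\sigma}e^{-t^2H(x)}\,dx
  =\int_{O_\sigma}e^{\varphi(v)}\,dv,\qquad
  \varphi(v)=-v^TCv+2t(w-\mu\sigma)^Tv.
\]
Then $t^pZ=\sum_{|\sigma|=p}I_\sigma$. On $O_\sigma$ we have
$\partial_t\varphi=2q_\sigma t-(x^\sigma)^T\nabla\varphi$. Moreover
$\int_{O_\sigma}\partial_je^\varphi\,dv=-\sigma_jI_\sj$. Hence
\begin{equation}\label{eq:ode}
  I_\sigma'=2q_\sigma t\,I_\sigma+\sum_{j\in S(\sigma)}\beta_{\sigma j}I_\sj.
\end{equation}
This is the recursion of \cite[Theorem 9]{kt}, restricted to a ray.

\subsection{Asymptotic properties of the remainders}

Call $\sigma$ \emph{consistent} if $x^\sigma\in O_\sigma$. The patterns $0$ and
$\sh$ are consistent, and $x^\sh=\xh$. By eqs.~\eqref{eq:square} and
\eqref{eq:beta} and dominated convergence, as $t\to\infty$,
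\begin{equation}\label{eq:kappa}
  e^{-q_\sigma t^2}I_\sigma=\int_{O_\sigma-tx^\sigma}e^{-v^TCv}\,dv
  \longrightarrow\kappa_\sigma:=
  \begin{cases}
    \pi^{|\sigma|/2}(\det C_{S(\sigma)})^{-1/2}&\sigma\text{ consistent},\\
    0&\text{otherwise},
  \end{cases}
\end{equation}
where $\kappa_0=1$. Let $h_\sigma=-\min_{\overline{O_\sigma}}H\le q_\sigma$. For
$\sigma\ne0$ let
\[
  \eta_\sigma=\max_{j\in S(\sigma)}h_\sj,\qquad
  J_\sigma=\{j\in S(\sigma):h_\sj=\eta_\sigma\},\qquad
  c_\sigma=q_\sigma-\eta_\sigma.
\]
Then $-\eta_\sigma$ is the least energy on the boundary of $O_\sigma$, the set
$J_\sigma$ is non-empty, and $c_\sigma>0$ by eq.~\eqref{eq:beta}. If $\sigma$
is consistent, then $h_\sigma=q_\sigma$. Otherwise the minimum lies on the
boundary, and $h_\sigma=\eta_\sigma$. Define the remainders $\psi_\sigma$ by
\begin{equation}\label{eq:psi}
  I_\sigma=\kappa_\sigma e^{q_\sigma t^2}+e^{\eta_\sigma t^2}\psi_\sigma
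  \qquad(\sigma\ne0).
\end{equation}

\begin{lem}\label{lem:psi}
Every $\psi_\sigma$ lies in $\A$. Every $e^{-h_\rho t^2}I_\rho$ lies in $\A$,
and its series $\psi^*_\rho$ equals $\kappa_\rho$ if $\rho$ is consistent and
$[\psi_\rho]$ otherwise. Furthermore
\begin{equation}\label{eq:formal}
  [\psi_\sigma]'=2c_\sigma t\,[\psi_\sigma]
  +\sum_{j\in J_\sigma}\beta_{\sigma j}\psi^*_\sj.
\end{equation}
\end{lem}
\begin{proof}
The second assertion is trivial for $\rho=0$. For other $\rho$ it follows from
eq.~\eqref{eq:psi} once $\psi_\rho\in\A$ is known. By eq.~\eqref{eq:ode},
\[
  \psi_\sigma'=2c_\sigma t\,\psi_\sigma+\sum_{j\in S(\sigma)}\beta_{\sigma j}\,
  e^{-(\eta_\sigma-h_\sj)t^2}\bigl(e^{-h_\sj t^2}I_\sj\bigr).
\]
By induction on $|\sigma|$ the sum lies in $\A$, and its terms with
$j\notin J_\sigma$ are negligible. Eq.~\eqref{eq:kappa} gives
$\psi_\sigma=o(e^{c_\sigma t^2})$. Lemma~\ref{lem:ode} now shows that
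$\psi_\sigma\in\A$, and taking series gives eq.~\eqref{eq:formal}.
\end{proof}

\begin{lem}\label{lem:indep}
The series $[\psi_\sigma]$, $\sigma\ne0$, are algebraically independent over
$\R(t)$.
\end{lem}
\begin{proof}
Take indeterminates $Y_\sigma$ of weight $c_\sigma$. Let $Y^*_\rho$ be the
non-zero constant $\kappa_\rho$ if $\rho$ is consistent, and $Y_\rho$
otherwise. In both cases $Y^*_\rho$ has weight $q_\rho-h_\rho$. On the space $V$
of real polynomials of degree at most $d$, put
\[
  Q=\sum_{\sigma\ne0}c_\sigma Y_\sigma\frac{\partial}{\partial Y_\sigma},\qquad
  B=\sum_{\sigma\ne0}\sum_{j\in J_\sigma}B_{\sigma j},\qquad
  B_{\sigma j}=\beta_{\sigma j}Y^*_\sj\frac{\partial}{\partial Y_\sigma}.
\]
For $j\in J_\sigma$, the operator $B_{\sigma j}$ lowers weights by exactly
\[
  (q_\sigma-\eta_\sigma)-(q_\sj-h_\sj)=q_\sigma-q_\sj>0.
\]
By eq.~\eqref{eq:formal}, the substitution $Y_\sigma\mapsto[\psi_\sigma]$
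carries $D=d/dt+2tQ+B$ to $d/dt$. Its kernel in $V(t)$ is therefore
$D$-invariant, and has the form $W_0(t)$ of Lemma~\ref{lem:rigid}.

Suppose that $W_0\ne0$, and choose a non-zero homogeneous $P\in W_0$ of least
weight. The homogeneous components of $BP$ lie in $W_0$ and have smaller
weight, so they vanish. By (G2), the terms $B_{\sigma j}P$ belong to different
weights, so each of them vanishes. Since $J_\sigma\ne\emptyset$ and
$\beta_{\sigma j}Y^*_\sj\ne0$, all partial derivatives of $P$ are zero. Then $P$
is a non-zero constant, which cannot lie in the kernel. Hence the kernel is
zero for every $d$.
\end{proof}

From now on put
\[
  q_*=q_\sh=-H_{\min},\qquad\theta=q_*-\Delta,\qquad\text{so that}\qquad
  T_\Delta=\{\sigma\ne0:\eta_\sigma\ge\theta\}.
\]
We have $h_\sigma\le q_*$, with equality exactly when $\sigma\ge\sh$. So all the
functions $e^{-q_*t^2}I_\sigma$ lie in $\A$, and $t^pe^{-q_*t^2}Z$ has the
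series $\sum_{\sigma\ge\sh,\,|\sigma|=p}\psi^*_\sigma$. This series is non-zero,
by Lemma~\ref{lem:indep} and the positivity of $\kappa_\sigma$ for consistent
$\sigma$. Thus $e^{-q_*t^2}Z$ is a unit of $\A$, and
\begin{equation}\label{eq:equiv}
  F\text{ is a $\Delta$-approximation of }Z
  \quad\Longleftrightarrow\quad F-Z\in e^{\theta t^2}\N.
\end{equation}
We also need a formula for the expectation values. Integrating
$\nabla e^{-\tau H}$ over $\R^p$ gives $C\,\E(x)=w-\mu\,\E(\sgn x)$. Since
$x^\sigma=C^{-1}(w-\mu\sigma)$ when $|\sigma|=p$,
\begin{equation}\label{eq:mean}
  m:=a^T\E(x)=
  \frac{\sum_{|\sigma|=p}(a^Tx^\sigma)I_\sigma}{\sum_{|\sigma|=p}I_\sigma}\in\A.
\end{equation}

\subsection{Construction of the approximation}

Define, by induction on $|\sigma|$,
\begin{equation}\label{eq:construction}
  \tilde I_\sigma(t)=
  \begin{cases}
    \kappa_\sigma e^{q_\sigma t^2}&\sigma\notin T_\Delta,\\[4pt]
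    \displaystyle e^{q_\sigma t^2}\Bigl(\kappa_\sigma-\int_t^\infty
    e^{-q_\sigma v^2}\sum_{j\in S(\sigma)}\beta_{\sigma j}\tilde I_\sj(v)\,dv\Bigr)
    &\sigma\in T_\Delta.
  \end{cases}
\end{equation}
The integrals converge because $\tilde I_\rho=O(e^{q_\rho t^2})$ and
$q_\sj<q_\sigma$. This is an explicit formula with $N(\Delta)$ indefinite
integrals.

We claim that $\epsilon_\sigma=e^{-\theta t^2}(I_\sigma-\tilde I_\sigma)$ is
negligible. Clearly $\epsilon_0=0$. For other $\sigma\notin T_\Delta$ we have
$\epsilon_\sigma=e^{-(\theta-\eta_\sigma)t^2}\psi_\sigma$ with
$\theta>\eta_\sigma$. For $\sigma\in T_\Delta$ we have $q_\sigma>\theta$ and
\[
  \epsilon_\sigma'=2(q_\sigma-\theta)t\,\epsilon_\sigma
  +\sum_{j\in S(\sigma)}\beta_{\sigma j}\epsilon_\sj,\qquad
  \epsilon_\sigma=o\bigl(e^{(q_\sigma-\theta)t^2}\bigr).
\]
Induction and Lemma~\ref{lem:ode} prove the claim.

By eq.~\eqref{eq:equiv}, $F=t^{-p}\sum_{|\sigma|=p}\tilde I_\sigma$ is a
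$\Delta$-approximation of $Z$. Now replace $I_\sigma$ by $\tilde I_\sigma$ in
eq.~\eqref{eq:mean}. After division by $e^{q_*t^2}$, the numerator and
denominator change by elements of $e^{-\Delta t^2}\N$, and the denominator is a
unit of $\A$. The result is therefore a $\Delta$-approximation of $m$. This
proves both upper bounds.

\subsection{Lower bound for the partition function}

\begin{lem}\label{lem:count}
Let a field $L\supseteq\K$ contain real-analytic functions $\bar I_\sigma$ with
$\bar I_\sigma-I_\sigma\in e^{\theta t^2}\N$ for all $\sigma\in T_\Delta$. Then
$L$ has transcendence degree at least $N(\Delta)$ over $\K$.
\end{lem}
\begin{proof}
For $\sigma\in T_\Delta$, the function
$e^{-\eta_\sigma t^2}(\bar I_\sigma-\kappa_\sigma e^{q_\sigma t^2})$ lies in $L$.
It differs from $\psi_\sigma$ by an element of
$e^{-(\eta_\sigma-\theta)t^2}\N\subseteq\N$, so its series is $[\psi_\sigma]$.
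Apply Lemmas~\ref{lem:indep} and~\ref{lem:residue}.
\end{proof}

Now let $V$ have a basis $X_\sigma$ indexed by all $3^p$ patterns, and put
\[
  QX_\sigma=q_\sigma X_\sigma,\qquad
  BX_\sigma=\sum_{j\in S(\sigma)}\beta_{\sigma j}X_\sj,\qquad
  D=\frac d{dt}+2tQ+B,\qquad z=\sum_{|\sigma|=p}X_\sigma.
\]
For $v=\sum v_\sigma(t)X_\sigma$ write $v(I)=\sum v_\sigma I_\sigma$. Then
$z(I)=t^pZ$, and $(Dv)(I)=v(I)'$ by eq.~\eqref{eq:ode}.

By Lemma~\ref{lem:rigid}, the $\R(t)$-span of $z,Dz,D^2z,\dots$ is $W_0(t)$,
where $W_0$ contains $z$ and is invariant under $Q$ and $B$. By (G1), $W_0$
contains each $X_\sigma$ that occurs in one of its elements. It thus contains
all $X_\sigma$ with $|\sigma|=p$. Applying $B$ repeatedly and using
$\beta_{\sigma j}\ne0$ gives $W_0=V$. Hence there are linear differential
operators $\mathcal L_\sigma$, with coefficients in $\R(t)$, such that
$I_\sigma=\mathcal L_\sigma Z$.

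Let $F$ be a $\Delta$-approximation of $Z$. By eq.~\eqref{eq:equiv}, the
functions $\bar I_\sigma=\mathcal L_\sigma F\in\K\langle F\rangle$ satisfy the
hypothesis of Lemma~\ref{lem:count}. By Lemma~\ref{lem:cost}, every formula for
$F$ costs at least $N(\Delta)$. This proves part (a).

\subsection{Formal expansions at all saddle points}

Keep $V$, $D$ and $z$ as above, and fix a pattern $\rho$. Put $\phi^\rho_\rho=1$,
and $\phi^\rho_\sigma=0$ unless $\sigma\ge\rho$. For $\sigma>\rho$, define
$\phi^\rho_\sigma$ inductively as the unique solution in $\F$ of
\[
  (\phi^\rho_\sigma)'=2(q_\sigma-q_\rho)t\,\phi^\rho_\sigma
  +\sum_{j\in S(\sigma)}\beta_{\sigma j}\phi^\rho_\sj.
\]
This equation holds trivially for all other $\sigma$. So the $\F$-linear
functional $\phi^\rho$ on $V\otimes\F$ with
$\phi^\rho(X_\sigma)=\phi^\rho_\sigma$ satisfies
\begin{equation}\label{eq:intertwine}
  \phi^\rho(Dv)=\Bigl(\frac d{dt}+2q_\rho t\Bigr)\phi^\rho(v).
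\end{equation}

\begin{lem}\label{lem:saddle}
Let $\alpha=\sum_{|\sigma|=p}(a^Tx^\sigma)X_\sigma$. Then $\phi^\rho(z)\ne0$ and
$\phi^\rho(\alpha)/\phi^\rho(z)=a^Tx^\rho+O(1/t)$.
\end{lem}
\begin{proof}
Write $u=w-Cx^\rho$ and $R=S(\rho)$, so that $u_j=\mu\rho_j$ for $j\in R$. For
$\sigma>\rho$, eq.~\eqref{eq:xs} gives $(x^\rho)^TCx^\sigma=q_\rho$, and hence
\begin{equation}\label{eq:gap}
  q_\sigma-q_\rho=(x^\sigma)^T(u-\mu\sigma)
  =-\sum_{j\in S(\sigma)\setminus R}\beta_{\sigma j}(\mu-\sigma_ju_j).
\end{equation}
The case $|\sigma|=|\rho|+1$ shows that $\mu\pm u_j\ne0$ for $j\notin R$. We
claim that for $\sigma\ge\rho$,
\[
  \phi^\rho_\sigma=\bigl(1+O(1/t)\bigr)
  \prod_{j\in S(\sigma)\setminus R}\frac1{2t(\mu-\sigma_ju_j)}.
\]
By induction and eq.~\eqref{eq:gap}, the leading term of
$\sum_j\beta_{\sigma j}\phi^\rho_\sj$ is $-2(q_\sigma-q_\rho)t$ times this
product. The claim follows from the rule for the leading term of a formal
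solution.

Summing over $\sigma\ge\rho$ with $|\sigma|=p$, we find that $\phi^\rho(z)$ has
the non-zero leading term $\prod_{j\notin R}\mu/[t(\mu^2-u_j^2)]$. For these
$\sigma$,
\[
  \frac{\phi^\rho_\sigma}{\phi^\rho(z)}
  =\prod_{j\notin R}\frac{\mu+\sigma_ju_j}{2\mu}+O(1/t).
\]
The products on the right may be negative, but they sum to one, and the
weighted sum of the vectors $\mu\sigma$ is $u$. The weighted sum of
$x^\sigma=C^{-1}(w-\mu\sigma)$ is therefore $C^{-1}(w-u)=x^\rho$.
\end{proof}

\subsection{Lower bound for the expectation values}

The posterior concentrates at $\xh$, so $[m]=a^T\xh+O(1/t)$. By
Lemma~\ref{lem:saddle} and the assumption on $a$,
\[
  g_\rho:=\phi^\rho(\alpha-[m]z)\ne0\qquad\text{for all }\rho\ne\sh.
\]
Consider the vectors $v_k=D^k(\alpha-mz)$ for $0\le k\le3^p-2$. Their coordinates
are polynomials in $t,m,m',\dots$, and so lie in $\A$. By eq.~\eqref{eq:mean},
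\begin{equation}\label{eq:linear}
  v_k(I)=0\qquad(0\le k\le3^p-2).
\end{equation}
Eq.~\eqref{eq:intertwine} gives
\[
  \phi^\rho([v_k])=\Bigl(\frac d{dt}+2q_\rho t\Bigr)^kg_\rho
  =(2t)^kg_\rho\bigl(q_\rho^k+O(1/t)\bigr).
\]
By (G1), the Vandermonde matrix $(q_\rho^k)$ with $\rho\ne\sh$ is invertible.
Hence the $3^p-1$ vectors $[v_k]$ are linearly independent over $\F$.

Form the matrix with rows $[v_k]$. By eq.~\eqref{eq:linear} it annihilates the
vector $([e^{-q_*t^2}I_\sigma])_\sigma$, whose entry at $\sh$ is
$\kappa_\sh\ne0$. So column $\sh$ is a combination of the other columns, and
deleting it leaves an invertible matrix. Cramer's rule applied to
eq.~\eqref{eq:linear} now gives
\begin{equation}\label{eq:cramer}
  \frac{I_\sigma}{I_\sh}=\frac{P_\sigma(t,m,m',\dots)}{P(t,m,m',\dots)}
  \qquad\text{for all }\sigma,
\end{equation}
where $P_\sigma$ and $P$ are real polynomials and the denominator is a unit of
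$\A$.

Let $M$ be a $\Delta$-approximation of $m$. Substitute $M$ for $m$ in
eq.~\eqref{eq:cramer}, and call the result $U_\sigma\in\K\langle M\rangle$. The
numerator and denominator change by elements of $e^{-\Delta t^2}\N$, so
$U_\sigma-I_\sigma/I_\sh\in e^{-\Delta t^2}\N$. The functions
$\bar I_\sigma=U_\sigma I_\sh$ thus satisfy the hypothesis of
Lemma~\ref{lem:count} in the field $\K\langle M\rangle(I_\sh)$. Adjoining one
element raises the transcendence degree by at most one. By Lemma~\ref{lem:cost},
every formula for $M$ costs at least $N(\Delta)-1$.

If $\Delta=0$, then $I_\sh-\kappa_\sh e^{q_*t^2}\in e^{\theta t^2}\N$. We may then
take $\bar I_\sigma=U_\sigma\kappa_\sh e^{q_*t^2}$, which lies in
$\K\langle M\rangle$ itself. The cost is therefore at least $N(0)$. This proves
part (b). \qed

\section{Explicit formulas do not oscillate}\label{app:hardy}

A \emph{Hardy field} is a field of germs at $+\infty$ of differentiable real
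functions that is closed under differentiation. Each non-zero element is
invertible and so has constant sign for large $\tau$. Consequently every
element is eventually monotone. We use the following extension theorem
\cite{rosenlicht}: if $L$ is a Hardy field, and a smooth real germ $f$ is
algebraic over $L$ or satisfies $f'=R(f)$ with $R$ a polynomial over $L$, then
$L(f)$ is a Hardy field. Starting from $\R(\tau)$, it shows that $\K$ and all
fields $\K_i$ of an explicit formula are Hardy fields.

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Let $g=e^{\Delta\tau}(F/Z-1)$. Appending the steps \eqref{eq:ode} to the formula
for $F$ gives an explicit formula for $g$. So $g$ lies in a Hardy field, and all
its derivatives are eventually monotone. In particular, for large $\tau$,
$dg/d\tau$ lies between $g(\tau)-g(\tau-1)$ and $g(\tau+1)-g(\tau)$.

Suppose that $g=O(\tau^{-k})$ for every $k$. Then the same holds for $dg/d\tau$,
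and by induction for all derivatives. Thus $g$ is negligible, contrary to
Theorem~\ref{thm:main}(a). Hence $\tau^kg$ is unbounded for some $k$. It is
eventually monotone, so $|\tau^kg|\to\infty$. The second statement follows in
the same way from $g=M-a^T\E(x)$ and Theorem~\ref{thm:main}(b).
\end{proof}

\section{General position of regression data}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For $n\ge3$ the standardized data form a connected analytic manifold. An
analytic function on it is therefore either identically zero or non-zero almost
everywhere. Conditions (G1) and (G2) require finitely many differences to be
non-zero, and they are unchanged by rescaling $C$. So we may take
$C=\Id+\varepsilon\Gamma$, where $\Gamma=A^TA/(2n)$ and $\varepsilon=1/\lambda$.
Each difference is a rational function of $\varepsilon$. It suffices to find,
for each difference, one Taylor coefficient at $\varepsilon=0$ that does not
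vanish identically in the data.

Put $b^\sigma_k=|\sigma_k|w_k-\mu\sigma_k$. Since $\Gamma_{jj}=\frac12$,
\begin{align*}
  q_\sigma&=\|b^\sigma\|^2-\varepsilon(b^\sigma)^T\Gamma b^\sigma
  +O(\varepsilon^2),\\
  q_\sigma-q_\sj&=\Bigl(1-\frac\varepsilon2\Bigr)(b^\sigma_j)^2
  -2\varepsilon\,b^\sigma_j\sum_{k\ne j}\Gamma_{jk}b^\sigma_k+O(\varepsilon^2).
\end{align*}
The vector $w$ ranges over $[-\frac12,\frac12]^p$, and the polynomials
$\|b^\sigma\|^2$ in $w$ are distinct. This settles (G1).

The polynomial $(b_j^\sigma)^2$ determines $j$ and $\sigma_j$. For (G2) it thus
remains to compare $(\sigma,j)$ with $(\rho,j)$, where $\sigma_j=\rho_j$ and
$\sigma_l\ne\rho_l$ for some $l$. Their first-order coefficients differ by
$-2b^\sigma_j\sum_{k\ne j}\Gamma_{jk}(b^\sigma_k-b^\rho_k)$. Reversing the sign
of column $l$ of $A$ changes the sum by $2\mu\Gamma_{jl}(\sigma_l-\rho_l)$, which
is not identically zero. Hence the sum is not identically zero, and neither is
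its product with $b_j^\sigma$. This proves the first statement.

Now let $\lambda=0$ and $n\ge p+2$. Each difference is a rational function on
the affine space of pairs $(C,w)$ with $C$ symmetric and $C_{jj}=\frac12$. It is
not the zero function, because the first statement provides a triple in general
position whose matrix has constant diagonal and can be rescaled. Every positive
definite correlation matrix of size $p+1$ is realized by standardized data, so
the data cover an open subset of this affine space. The numerator of each
difference, and also $\det C$, is therefore non-zero almost everywhere.
\end{proof}

\section{Coefficients of fixed order}\label{app:eth}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Let $\xi_1,\dots,\xi_p$ be independent, with densities proportional to
$e^{2w_j\xi_j-2\mu|\xi_j|}$, and write $\langle\cdot\rangle$ for their
expectation. The substitution $x=\xi/\tau$ shows that $Z$ is the prefactor in
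eq.~\eqref{eq:series} times $\langle e^{-\xi^TC\xi/\tau}\rangle$. Taylor's
theorem gives eq.~\eqref{eq:series} with
\[
  z_k=\frac{(-1)^k}{k!}\bigl\langle(\xi^TC\xi)^k\bigr\rangle.
\]
The moments of $\xi_j$ are rational in $w_j$ and $\mu$. Expanding the power into
$p^{2k}$ terms proves the upper bound.

In the partitioned subgraph isomorphism problem we are given a pattern graph
$G$ with $k$ edges, and a host graph whose $\nu$ vertices are divided into
classes indexed by the vertices of $G$. The task is to decide whether one can
choose a vertex from each class so that every edge of $G$ is mapped to an edge
of the host. Marx \cite{marx} proved that an algorithm with running time
$f(G)\nu^{o(k/\log k)}$, for any $f$, would refute the exponential time
hypothesis. We may assume that $G$ has no isolated vertices. We count the
solutions by interpolation, in the manner of \cite{cdm}.

For $r=1,\dots,2k$, replace each host vertex by $r$ copies, joining two copies
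when their originals are adjacent. Put $p=r\nu$. For an edge $e$ of $G$, let
$A_e$ be the $p\times p$ adjacency matrix of the edges between the two classes
of $e$. For each set $U$ of edges of $G$, the matrix
$C_U=p\,\Id+\sum_{e\in U}A_e$ is positive definite by diagonal dominance. Take
$\mu=1$ and all $w_j=\frac12$. Inclusion--exclusion gives
\begin{equation}\label{eq:ie}
  \sum_U(-1)^{|U|}z_k(C_U)=\Bigl\langle\prod_e\xi^TA_e\xi\Bigr\rangle.
\end{equation}
Here each $\xi_j$ is a difference of independent exponential variables with
means $1$ and $\frac13$. Its cumulants are $\chi_d=(d-1)!\,(1+(-3)^{-d})>0$.

Expand the right side of eq.~\eqref{eq:ie}. Each monomial has one factor $\xi_j$
for each of the $2k$ half-edges of $G$. The moment--cumulant formula expresses
its expectation as a sum over partitions of the half-edges in which each block
carries a single index $j$. Since the classes are disjoint, all half-edges in a
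block meet the same vertex of $G$. Summing over the copies of the host vertices
contributes a factor $r$ for each block. Hence eq.~\eqref{eq:ie} is a polynomial
in $r$ of degree at most $2k$ with no constant term, and our $2k$ values
determine it.

The only partition with $|V(G)|$ blocks has one block at each vertex of $G$. The
coefficient of $r^{|V(G)|}$ is therefore
\[
  2^k\prod_{v\in V(G)}\chi_{\deg v}\times\#\{\text{solutions}\}.
\]
Thus $2k\,2^k$ evaluations of $z_k$, with $p\le2k\nu$, decide the problem. An
algorithm with running time $f(k)p^{o(k/\log k)}$ would then refute the
exponential time hypothesis.
\end{proof}

\end{document}
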